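# A matrix searching approach for the extended pairwise alignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The Lagrangian relaxation of Althaus and Canzar reduces the computation of bounds for multiple sequence alignment to the extended pairwise alignment problem. Two strings of lengths $n\ge m$ are aligned under affine gap costs, and a nonnegative penalty is paid for each of $K$ obstacles that contains an aligned pair. Their algorithm takes $O(nm+K^3)$ time, where $K$ can be as large as $2nm$. For nonnegative gap opening cost, we compute the same table of optimal prefix values deterministically with $O(nm\log(2+K/n))$ arithmetic operations and $O(nm)$ space. This is $O(nm)$ whenever $K=O(n)$, and within a logarithmic factor of the size of the table for every $K$. We also prove a matching worst-case bound in a restricted model. With $2nm$ obstacles and arbitrary alignment weights, an algorithm that finds all traceback pointers only by comparing candidate predecessors needs $\Omega(nm\log m)$ comparisons, even if it is randomized.

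**Keywords** Sequence comparison · Lagrangian relaxation · Monge matrices · Lower bounds

## 1 Introduction

Exact methods for aligning many sequences depend on bounds that are obtained by aligning two sequences at a time. We begin with the notation for one such pairwise problem.

Let $s$ and $t$ be strings of lengths $n\ge m$. A *cell* is a pair $(x,y)$ with *column* $1\le x\le n$ and *row* $1\le y\le m$. We write $p<q$ if both coordinates of $p$ are smaller than those of $q$. An *alignment* is a chain $p_1<\dots<p_r$ of cells, where $p_k=(x_k,y_k)$ aligns $s_{x_k}$ with $t_{y_k}$. Each cell has a real weight $w(p)$. A gap of length $l\ge1$ has weight $g(l)=w_{\rm open}+l\,w_{\rm ext}$, and $g(0)=0$. Opening a gap is a cost, so we assume throughout that $w_{\rm open}\le0$. With the *start* $p_0=(0,0)$ and with $p_{r+1}=(n+1,m+1)$, the weight of the alignment is

$$\sum_{k=1}^{r}w(p_k)+\sum_{k=1}^{r+1}\bigl(g(x_k-x_{k-1}-1)+g(y_k-y_{k-1}-1)\bigr).$$

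The *blue obstacle* whose *origin* is the cell $(i,j)$ is the set $\{(x,y): x\ge i,\ y\le j\}$. The *red obstacle* with this origin is $\{(x,y): x\le i,\ y\ge j\}$. We are given $K\le2nm$ obstacles with *multipliers* $\lambda_{\rm b}(i,j)\ge0$ and $\lambda_{\rm r}(i,j)\ge0$. Absent obstacles have multiplier zero. The *value* of an alignment is its weight minus the multipliers of the obstacles that contain at least one of its cells. The *extended pairwise alignment problem* asks for an alignment of maximum value. We let $D(x,y)$ be the maximum value of an alignment of $s_1\dots s_x$ and $t_1\dots t_y$ that ends in $(x,y)$.

Without obstacles, $O(nm)$ time suffices (Gotoh 1982). Obstacles are harder to handle because each is charged only once, so the price of aligning two characters depends on the earlier part of the alignment. Althaus and Canzar (2008) introduced the problem, and their branch-and-bound algorithm solves it for every pair of sequences in every subgradient iteration. Their main theorem (Theorem 4.3, with the analysis in their Sect. 4.3) computes the table $D$ in $O(nm+K^3)$ time.

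We compute this table in time

$$O\bigl(nm\log(2+K/n)\bigr),$$

where logarithms are binary and arithmetic operations have unit cost, as in the earlier work. We then show that, for $K=2nm$, the logarithm is unavoidable for algorithms that find the best predecessor of every cell by comparing candidates.

Section 2 reviews earlier results and Sect. 3 sketches our approach. Section 4 contains the algorithm and its analysis, and Sect. 5 the lower bound. Section 6 lists what remains open.

## 2 Previous work

Multiple alignment with sum-of-pairs score is NP-hard (Elias 2003). In the integer program of Reinert (1999) and Althaus et al. (2006), the pairwise alignments are coupled by transitivity constraints and by mixed cycle inequalities. Each variable in a lifted mixed cycle inequality indicates whether one pairwise alignment meets one obstacle. Althaus and Canzar (2008) drop transitivity and dualize the cycle inequalities. The resulting problem $(LR_\lambda)$ splits into extended pairwise alignment problems, in which the multiplier of an obstacle is the sum of the multipliers of the inequalities that involve it.

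They give a direct dynamic program with running time $O(n^2m^2K)$. Their faster algorithm attaches a *bypass graph* with $O(K^2)$ nodes and $O(K^3)$ arcs to the usual alignment graph; see also Althaus and Canzar (2007) and Canzar (2008). We know of no better published bound. We keep the charging rule of their direct dynamic program, but do not use the bypass graph.

A function $M$ on the product of two finite ordered sets is *Monge* if $M(a,c)+M(a',c')\le M(a,c')+M(a',c)$ whenever $a<a'$ and $c<c'$. The only external result that our proofs need is the following.

**Matrix search** (Aggarwal et al. 1987) *Let $M$ be a Monge function on $\mathcal A\times\mathcal C$ that can be evaluated in constant time. A maximizer of $M(a,\cdot)$ for every $a\in\mathcal A$ can be found in total time $O(|\mathcal A|+|\mathcal C|)$, comparing only values with the same first argument.*

Several other ideas that we use have precedents. Aggarwal and Park (1988) study sums of Monge arrays. Divide and conquer is a standard way to make matrix searching applicable inside a dynamic program (Aggarwal and Park 1988; Eppstein et al. 1992). Optimizing one coordinate at a time is familiar from distance transforms (Felzenszwalb and Huttenlocher 2012). Monge matrices with few nonzero mixed differences are exploited by Russo (2012) and Gawrychowski et al. (2024), and Fernández Goycoolea et al. (2026) use a related compression of coordinates within recursive subproblems. Our perturbation argument in Sect. 5 is modelled on the path comparison lower bound of Karger et al. (1993).

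Our recurrence differs from the two-dimensional one of Larmore and Schieber (1990), whose transition cost depends only on the antidiagonals of the two cells. Chen (2026) treats Monge costs with rectangle penalties for recurrences with one index.

## 3 Outline

The penalty for a step from $(x',y')$ to $(x,y)$ is governed by two Monge functions. One couples $x'$ with $y$, and the other couples $x$ with $y'$. Two rounds of matrix searching therefore handle all steps across a straight cut of the table. Cutting recursively gives $O(nm\log(2m))$ time.

To do better for few obstacles, we observe that steps inside a box are ranked according to the origins inside that box only. We merge consecutive rows and columns without such origins, and we read and write whole segments of the table at once. The work at the lower levels of the recursion then forms a geometric series. For $n=m$ the bounds compare as follows.

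| Number of obstacles | Althaus and Canzar (2008) | Theorem 4.3 below |
|---|---|---|
| $n^{2/3}$ | $O(n^2)$ | $O(n^2)$ |
| $n$ | $O(n^3)$ | $O(n^2)$ |
| $n^2$ | $O(n^6)$ | $O(n^2\log n)$ |

For the lower bound we give all obstacles the same multiplier. A diagonal of $h$ cells can then be tied as predecessors of each cell on an antidiagonal of $h$ cells. We show that such configurations can coexist at $\Omega(\log m)$ scales, with $\Omega(nm)$ ties at each scale.

## 4 Solving the extended pairwise alignment problem

We first tabulate, in $O(nm)$ time, the sums

$$B(x,y)=\sum_{i\le x,\ j\ge y}\lambda_{\rm b}(i,j),\qquad R(x,y)=\sum_{i\ge x,\ j\le y}\lambda_{\rm r}(i,j).$$

For $x_1<x_2$ and $y_1<y_2$ we have

$$B(x_1,y_2)+B(x_2,y_1)-B(x_1,y_1)-B(x_2,y_2)=\sum_{x_1<i\le x_2,\ y_1\le j<y_2}\lambda_{\rm b}(i,j).\tag{1}$$

The same expression for $R$ is the sum of $\lambda_{\rm r}(i,j)$ over $x_1\le i<x_2$ and $y_1<j\le y_2$. Hence $B$ and $R$ are Monge.

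### 4.1 Simple algorithm

A chain meets the blue obstacle with origin $(i,j)$ exactly if it has a cell with $x_k\ge i$ and the first such cell satisfies $y_k\le j$. Charging the obstacle to this cell shows that the total blue penalty is $\sum_k(B(x_k,y_k)-B(x_{k-1},y_k))$. Symmetrically, the red penalty is $\sum_k(R(x_k,y_k)-R(x_k,y_{k-1}))$.

Set $D(0,0)=0$. For a cell $q=(x,y)$, and for $p=(x',y')$ a cell or the start, define

$$U(p)=D(p)-(x'+y')w_{\rm ext},\qquad \kappa(p,q)=U(p)+B(x',y)+R(x,y').$$

If $p<q$, the step from $p$ to $q$ opens $\nu(p,q)=[x'<x-1]+[y'<y-1]$ gaps, where $[\cdot]$ is the indicator of a condition. The value of an alignment is now a sum over its steps, so

$$D(q)=w(q)+(x+y-2)w_{\rm ext}-B(q)-R(q)+\max_{p<q}\bigl\{\kappa(p,q)+\nu(p,q)w_{\rm open}\bigr\},\tag{2}$$

where $p$ may be the start.

We call a member of a set of cells *best for* $q$ if it maximizes $\kappa(\cdot,q)$ on that set. For cells $p_1=(x_1,y_1)$ and $p_2=(x_2,y_2)$,

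$$\kappa(p_1,q)-\kappa(p_2,q)=U(p_1)-U(p_2)+\bigl(B(x_1,y)-B(x_2,y)\bigr)+\bigl(R(x,y_1)-R(x,y_2)\bigr).\tag{3}$$

In particular, the ranking of cells in one row depends only on the row of $q$. The ranking of cells in one column depends only on the column of $q$.

If $x=1$ or $y=1$, the start is the only predecessor of $q$. Otherwise the maximum in (2) is attained by one of five candidates:

1. the start;
2. the cell $(x-1,y-1)$;
3. a best cell $p<q$ in column $x-1$;
4. a best cell $p<q$ in row $y-1$;
5. a best cell $\pi(q)$ among all cells $p<q$.

Indeed, as $w_{\rm open}\le0$, a cell with $\nu=1$ can be replaced by candidate 3 or 4, and a cell with $\nu=2$ by candidate 5. Candidate 3 is obtained with at most one comparison from the corresponding candidate of $(x,y-1)$. Candidate 4 is obtained likewise from that of $(x-1,y)$.

It remains to find $\pi(q)$. One way is to sweep the columns and to keep, for every pair of rows $y'<y$, the cell seen so far in row $y'$ that is best for row $y$. This already gives an $O(nm^2)$ algorithm.

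### 4.2 Improved algorithm

We assume that $m$ is a power of two and divides $n$. This can be arranged by appending rows and columns without origins, which increases $n$ and $m$ by constant factors and leaves the original entries of $D$ unchanged.

An interval is *dyadic* if it has the form $\{c2^d+1,\dots,(c+1)2^d\}$ with $2^d\le m$. A *box* is the product of an interval of columns and an interval of rows.

**Definition 4.1** (Flat box) A box is *flat* if it has only one row, has only one column, or contains no origin.

By (1) and its red counterpart, a flat box $I\times J$ has the following two properties.

- (F1) For $x_1,x_2\in I$, the difference $B(x_1,y)-B(x_2,y)$ is the same for all $y\in J$.
- (F2) For $y_1,y_2\in J$, the difference $R(x,y_1)-R(x,y_2)$ is the same for all $x\in I$.

Exchanging the two coordinates together with the two colours preserves the form of $\kappa$. We therefore describe everything for rows and vertical cuts. The versions for columns and horizontal cuts are obtained by this exchange.

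#### 4.2.1 Leaders and offers

A *row segment* is a box $I\times\{y\}$ with $I$ dyadic. Once $D$ is known on the segment, we store a *leader*, that is, a cell of the segment that is best for the cells of row $y$. It is found by comparing the leaders of the two halves.

Before $D$ is known on the segment, the segment can receive candidates for $\pi$. A cell $p=(x',y')$ is a *valid offer* to $I\times\{y\}$ if $p<q$ for all $q$ in the segment and $R(x,y')-R(x,y)$ is constant for $x\in I$. By (3), two valid offers compare in the same way at all cells of the segment. The segment therefore keeps only the best offer it has received. A valid offer is also valid for both halves of the segment.

#### 4.2.2 Crossing a cut

**Definition 4.2** (Coarse grid) Let $Z=X\times Y$ have dyadic sides, and let $X_1,X_2$ be the left and right halves of $X$. Mark the columns and rows of the origins that lie in $Z$. Bisect $X_1$, $X_2$ and $Y$ repeatedly, stopping at intervals that have length one or contain no mark. The resulting partitions $\mathcal I_1,\mathcal I_2,\mathcal J$ form the *coarse grid* of $Z$.

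These partitions satisfy the following condition.

- (G) For $k=1,2$, all boxes $I\times Y$ with $I\in\mathcal I_k$ and all boxes $X_k\times J$ with $J\in\mathcal J$ are flat.

Partitions into single elements also satisfy (G), for arbitrary intervals $X_1$, $X_2$ and $Y$.

Suppose that $D$ is known on $X_1\times Y$. A table of cells $P(y',J)$, for $y'\in Y$ and $J\in\mathcal J$, *represents* $X_1$ if $P(y',J)$ is best in $X_1\times\{y'\}$ for every cell whose row lies in $J$. The first of the following procedures computes such a table, and the second turns it into offers.

**Collect.** For each $y'\in Y$, take the leaders of the segments $I\times\{y'\}$ with $I\in\mathcal I_1$. By one matrix search, find for every $J\in\mathcal J$ a leader that is best for $(1,\min J)$, and call it $P(y',J)$.

**Distribute.** Perform two steps for each $J\in\mathcal J$.

1. Scan $Y$ upwards. For each $y'$, consider the rows $y''\le y'$ in the same interval of $\mathcal J$ as $y'$. Among the cells $P(y'',J)$, let $Q(y',J)$ be best for $(\min X_2,\min J)$.
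2. For each $y\in J$ with $y>\min Y$, form the list
$$C_y=\bigl\{Q(\min\{\max J',\,y-1\},J)\ :\ J'\in\mathcal J,\ \min J'<y\bigr\}.$$
By one matrix search, find for every $I\in\mathcal I_2$ a member of $C_y$ that is best for $(\min I,y)$. Offer it to $I\times\{y\}$.

Both matrix searches are applied to Monge functions. In Collect the candidates are ordered by column, and $\kappa$ is a restriction of $B$ plus a term that depends only on the candidate. In Distribute they are ordered by row, and the same holds with $R$.

#### 4.2.3 The recursion

**Solve**$(Z)$. If $Z$ has more than one cell, halve its longer side, using a vertical cut if $Z$ is a square. Let $Z_1$ be the left or lower half and $Z_2$ the other half. Call Solve$(Z_1)$, run Collect and Distribute on the coarse grid of $Z$, and call Solve$(Z_2)$.

If $Z$ is a single cell $q$, *evaluate* it as follows.

1. Take the row and column segments of length at least two whose first cell is $q$, by decreasing length. Each passes its offer, if it has one, to both of its halves.
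2. Let $\pi(q)$ be the best offer, if any, held by the row segment $\{q\}$ or the column segment $\{q\}$. Compute $D(q)$ and an optimal predecessor as in Sect. 4.1.
3. Compute the leaders of the segments whose last cell is $q$, by increasing length.

**Main loop.** Divide the table into $n/m$ squares of side $m$ and process them from left to right. Using partitions into single elements, maintain a table $P$ that represents all columns of the finished squares. For each square do the following.

1. Unless it is the first square, run Distribute from $P$ to this square.
2. Call Solve on the square.
3. Run Collect on the square. Merge the result into $P$ by keeping the better cell in each entry.

### 4.3 Complexity

There are $O(nm)$ segments. Each computes its leader once and passes on its offer at most once, so all evaluations together take $O(nm)$ time. Collect takes $O(|Y|(|\mathcal I_1|+|\mathcal J|))$ time and Distribute takes $O(|Y|(|\mathcal I_2|+|\mathcal J|))$. Steps 1 and 3 of the main loop thus cost $O(m^2)$ per square, or $O(nm)$ in total.

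Consider a box $Z$ of the recursion with longer side $\ell\ge2$ that contains the origins of $k_Z$ obstacles. With prefix counts of the origins, its coarse grid is found in $O(\ell)$ time. In each of the three bisection processes, at most $\min\{2^d,k_Z\}\le\sqrt{2^dk_Z}$ intervals are split at depth $d$. Summing over $d<\log\ell$ shows that each partition has at most $\min\{\ell,\,1+3\sqrt{\ell k_Z}\}$ parts. The cut of $Z$ therefore costs

$$O\bigl(\ell+\min\{\ell^2,\ \ell^{3/2}k_Z^{1/2}\}\bigr).$$

There are $3nm/\ell^2$ boxes with longer side $\ell$, and each cell lies in two of them. By the Cauchy–Schwarz inequality they satisfy $\sum_Z\sqrt{k_Z}\le\sqrt{6nmK}/\ell$. Their total cost is

$$O\bigl(nm/\ell+\min\{nm,\ \sqrt{\ell\,nmK}\}\bigr).$$

We sum this over $\ell=2,4,\dots,m$. The terms $nm/\ell$ contribute $O(nm)$. So do the terms with $\ell K\le nm$, which form a geometric series. The remaining values satisfy $nm/K<\ell\le m$. They exist only if $K>n$, and then there are at most $1+\log(K/n)$ of them.

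The running time is thus $O(nm\log(2+K/n))$. The tables used at a cut can be discarded afterwards, so the space is $O(nm)$.

### 4.4 Correctness

**Theorem 4.3** *Consider strings of lengths $n\ge m$, arbitrary real cell weights, affine gap weights with $w_{\rm open}\le0$, and $K$ obstacles with nonnegative multipliers. All values $D(x,y)$, an optimal predecessor of every cell, and an optimal extended pairwise alignment can be computed deterministically in $O(nm\log(2+K/n))$ time and $O(nm)$ space.*

Since $K\le2nm$, this time is always $O(nm\log(2m))$. Since $\log(2+z)\le1+z$ for $z\ge0$, it is also $O(nm+mK)$ and hence $O(nm+K^2)$. In particular, it is never asymptotically worse than $O(nm+K^3)$.

*Proof* Lemma 4.7 will establish two facts.

(a) If $p\ne q$ and no coordinate of $p$ exceeds the corresponding coordinate of $q$, then $p$ is evaluated before $q$.

(b) If there is a cell $p<q$, then the cell $\pi(q)$ found by the algorithm is best for $q$ among all cells $p<q$.

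We use induction on the order of evaluation. By (a), when $q$ is evaluated, the values of all its predecessors are known, and so are the candidates stored at its left and lower neighbours. By (b), all five candidates of Sect. 4.1 are correct. Hence (2) yields $D(q)$ and an optimal predecessor.

The optimal value for the complete strings is the maximum of $D(x,y)+g(n-x)+g(m-y)$ over all cells and the start. Following the predecessors gives an optimal alignment. The time and space bounds were proved in Sect. 4.3. □

Summing over all pairs of sequences gives the cost of one Lagrangian bound.

**Corollary 4.4** *For sequences of total length $N$ and affine gap weights with $w_{\rm open}\le0$, the problem $(LR_\lambda)$ can be solved in $O(N^2\log N+H)$ time, where $H$ is the total size of the inequalities with nonzero multiplier.*

We now prove the facts used above, starting with the two procedures.

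**Lemma 4.5** *Under condition (G), the table computed by Collect represents $X_1$.*

*Proof* Fix $y'\in Y$. For two cells in row $y'$, the $R$-term of (3) vanishes. By (F1) for $I\times Y$, the leader of $I\times\{y'\}$ is best in its segment for all cells with row in $Y$. Hence $P(y',J)$ is best in $X_1\times\{y'\}$ for the cells of row $\min J$. By (F1) for $X_1\times J$, it is best for the other rows of $J$ as well. □

**Lemma 4.6** *Suppose that $X_1$ lies to the left of $X_2$, that (G) holds, and that $P$ represents $X_1$. Then the offer that Distribute makes to $I\times\{y\}$ is valid. For every cell $q$ of this segment, it is best in $X_1\times\{y'\in Y:y'<y\}$.*

*Proof* Let $J\in\mathcal J$ contain $y$, and let $J'\in\mathcal J$. Consider (3) for two cells of $X_1\times J'$. By (F1) for $X_1\times J$ and (F2) for $X_2\times J'$, this difference is the same for all $q\in X_2\times J$.

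Since $P$ represents $X_1$, it follows that for $y'\in J'$ the cell $Q(y',J)$ is best in $X_1\times\{y''\in J':y''\le y'\}$ for all these $q$. So, for each $q\in X_2\times\{y\}$, the list $C_y$ contains a best cell of $X_1\times\{y'\in Y:y'<y\}$.

By (F2) for $I\times Y$, the members of $C_y$ are valid offers to $I\times\{y\}$. They therefore rank in the same way at all cells of this segment, and a member that is best for $(\min I,y)$ is best throughout. □

**Lemma 4.7** *Facts (a) and (b) in the proof of Theorem 4.3 hold.*

*Proof* Two different cells either lie in different squares of the main loop or are separated by exactly one cut of the recursion. Under the hypothesis of (a), the cell $p$ lies in the part that is processed first. This proves (a).

In the main loop, $P$ always represents the finished columns. This follows from Lemma 4.5, because the ranking of two cells in one row depends only on the row for which they are compared.

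Now let $p<q$ be cells. Apply Lemma 4.6 to the call of Distribute at the cut that separates them, or to the call for the square of $q$ if they lie in different squares. This call offers, to a segment containing $q$, a cell that is at least as good for $q$ as $p$.

It remains to see that no offer arrives too late. Distribute makes offers only to segments in which no cell has been evaluated. A segment passes on its offer when its first cell is evaluated. By then its parent, if it has one, has passed on its own offer: either the parent has the same first cell and is longer, or its first cell is earlier and (a) applies.

Thus $\pi(q)$ is at least as good for $q$ as every offer made to a segment containing $q$. All offers are valid, so $\pi(q)<q$. This proves (b). □

## 5 Bounding the number of comparisons from below

In this section $w_{\rm open}=w_{\rm ext}=0$. For $p,p'<q$, comparing $\kappa(p,q)$ with $\kappa(p',q)$ then decides which of the two is the better predecessor of $q$.

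**Definition 5.1** (Comparison algorithm) A *comparison algorithm* knows $n$, $m$ and the origins. It accesses the weights and multipliers only through queries $(p,p',q)$, which return the sign of $\kappa(p',q)-\kappa(p,q)$. Here $q$ is any cell, and $p,p'$ are any cells or the start. The algorithm must output an optimal predecessor of every cell.

When $m$ is a power of two that divides $n$, the algorithm of Sect. 4.2 finds its predecessors in this way. For these sizes, the next theorem shows that its worst-case number of comparisons is optimal up to a constant factor.

**Theorem 5.2** *Let $n\ge m\ge2^{19}$. Consider instances with zero gap weights, arbitrary real cell weights, and positive multipliers on all $2nm$ obstacles. A randomized comparison algorithm that is correct with probability at least $2/3$ on each such instance makes $\Omega(nm\log m)$ queries in expectation on one of them.*

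### 5.1 Perturbing the multipliers

Put $\theta=2^{19}$ and $\tau=\lfloor\log_\theta m\rfloor$. For $p=(x',y')$ and $q=(x,y)$, let $A(p,q)=(x-x')(y-y')$.

*Proof of Theorem 5.2* Lemma 5.5 will provide pairwise disjoint sets of cells $S_Z$ and $T_Z$, indexed by certain squares $Z$. It also provides an integer function $F$ on the cells and the start, with $F(0,0)=0$, such that the following hold.

(c) Each $S_Z$ consists of consecutive cells of a diagonal $x-y=\text{const}$, and $\sum_Z(|S_Z|-1)|T_Z|\ge nm\tau/256$.

(d) For $q\in T_Z$, the maximizers of $F(p)+A(p,q)$ over all $p<q$, including the start, are exactly the cells of $S_Z$.

*The base instance.* Regard each $S_Z$ as one class. Every other cell, and the start, is a class of its own. Number the classes consecutively from $0$, beginning with the start, and let $c(p)\le nm$ be the number of the class of $p$. Put

$$\delta=\frac1{nm+1},\qquad \eta=\frac{\delta}{30n^2}.$$

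Set all multipliers to $1$, so that $B(x,y)=x(m+1-y)$ and $R(x,y)=(n+1-x)y$. For given multipliers, any table $D$ with $D(0,0)=0$ can be realized by solving (2) for $w$. We choose

$$D(p)=F(p)+\delta c(p)-(4n+1)\eta x'-(m+1)x'-(n+1)y'+x'y'.$$

Then

$$\kappa(p,q)=\bigl(F(p)+A(p,q)+\delta c(p)-xy\bigr)-(4n+1)\eta x'.\tag{4}$$

Call the expression in large parentheses the *main term*. For fixed $q$, two main terms are either equal or differ by at least $\delta$, and they can be equal only within one class. Since $0\le\delta c(p)<1$, property (d) also holds for the main term.

*The modified instances.* Call $(p^*,q^*)$ a *critical pair* if, for some $Z$, we have $q^*\in T_Z$ and $p^*$ is a cell of $S_Z$ other than the leftmost. Fix such a pair. Let $a$ be the column of $p^*$ and let $q^*=(x^*,y^*)$. Change the multipliers as follows.

- Add $2n\eta$ to all blue multipliers in row $y^*$, and subtract it from those in row $y^*-1$.
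- Add $2n\eta$ to all red multipliers in column $x^*$, and subtract it from those in column $x^*-1$.
- Add $n\eta$ to the blue multipliers at $(a,y^*)$ and $(a+1,y^*-1)$, and subtract it at $(a+1,y^*)$ and $(a,y^*-1)$.

These origins exist because $p^*<q^*$. No multiplier changes by more than $3n\eta<1$, so all remain positive. Choose $w$ again so that $D$ is unchanged. The new function $\kappa^*$ satisfies

$$\kappa^*(p,q)-\kappa(p,q)=n\eta\bigl(2x'[y=y^*]+2y'[x=x^*]+[x'=a][y=y^*]\bigr).\tag{5}$$

*Queries that detect the change.* In both instances the value differs from its main term by at most $10n^2\eta=\delta/3$. A query can therefore distinguish the instances only if it compares two different cells with equal main terms. Such cells lie in one class, so we may name them $p$ and $p'=p+(r,r)$ with $1\le r<n$. By (4),

$$\kappa(p',q)-\kappa(p,q)=-(4n+1)r\eta<0.$$

If $q\ne q^*$, then (5) adds at most $(2nr+n)\eta$, and the difference stays negative. If $q=q^*$, the difference becomes

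$$\bigl(-r+n[p'\text{ is in column }a]-n[p\text{ is in column }a]\bigr)\eta.\tag{6}$$

This is positive if $p'$ is in column $a$ and negative otherwise.

Hence a query detects at most one critical pair. Its cell $q$ determines $q^*$, and thereby $Z$. The column of $p'$ then determines $p^*\in S_Z$.

*Counting.* In the base instance, the unique optimal predecessor of $q^*$ is the leftmost cell of $S_Z$. By (6), in the modified instance it is $p^*$. Run the algorithm on both instances with the same random choices. With probability at least $1/3$ both runs are correct. Their outputs then differ, so the run on the base instance contains a query that detects $(p^*,q^*)$.

Summing over the critical pairs and using (c), the expected number of queries on the base instance is at least $nm\tau/768$. □

### 5.2 Ties at all scales

Starting at the lower left corner of the table, place a grid of $\lfloor n/\theta^\tau\rfloor\times\lfloor m/\theta^\tau\rfloor$ squares of side $\theta^\tau$. They cover at least $nm/4$ cells. Subdivide them successively to obtain the squares of *level* $j$, which have side $\theta^j$, for $1\le j\le\tau$.

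The *$j$-index* of a cell $(x,y)$ is $(\lceil x/\theta^j\rceil,\lceil y/\theta^j\rceil)$. It is constant on every square of level at most $j$, and we also call it the $j$-index of that square.

Let $Z=(x_0,x_0+4h]\times(y_0,y_0+4h]$ be one of the squares. For $1\le i,k\le h$, define its *sources* and *targets* by

$$p_i=(x_0+i,\ y_0+i),\qquad q_k=(x_0+3h+k,\ y_0+4h-k).$$

They form the sets $S_Z$ and $T_Z$. Both coordinates of $q_k-p_i$ are at least $2h$. With $d(p_i)=7hi-i^2$ and $e(q_k)=(3h+k)(4h-k)$, we have

$$d(p_i)+A(p_i,q_k)=e(q_k)\qquad\text{for all }i,k.\tag{7}$$

This gives the required ties within one square. To prevent different squares from interfering, we discard some of them and add a suitable constant to $d$ in each of the others.

Let $L=144$. A square $W$ of level $j$ is *active* if the following holds for every larger square $Z\supset W$: the $j$-index of $W$ has $\ell_1$-distance at least $L$ from the $j$-index of every source and target of $Z$. In particular, an active square contains no source or target of a larger square. The sets $S_Z,T_Z$ of the active squares are therefore pairwise disjoint.

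Form a directed multigraph on the active squares. For $Z\ne Z'$, it has an arc $(p,q)$ from $Z$ to $Z'$ for every $p\in S_Z$ and $q\in T_{Z'}$ with $p<q$. This arc has *area* $A(p,q)$ and *length*

$$d(p)+A(p,q)-e(q)+1.$$

Areas and lengths are added along paths. If the $j$-index increases by $(u,v)$ from $p$ to $q$, then

$$u,v\ge0\qquad\text{and}\qquad A(p,q)\le\theta^{2j}(u+1)(v+1).\tag{8}$$

**Lemma 5.3** *Let $1\le j\le\tau$ and $\beta=\theta^j$. Consider a simple path whose squares have level at most $j$. If the $j$-index increases by $(u,v)$ from its first to its last square, then its area is at most $\beta^2\bigl(uv+8(u+v)+6\bigr)$.*

*Proof* We first show, for fixed $j$, that the case $u=v=0$ implies the general case. By (8), at most $u+v$ arcs change the index. An arc that changes it by $(u',v')\ne(0,0)$ has area at most $\beta^2(u'v'+2(u'+v'))$. Together these arcs have area at most $\beta^2(uv+2(u+v))$. Removing them leaves at most $u+v+1$ paths of constant index, each of area at most $6\beta^2$. Adding up gives the claim.

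We prove the case $u=v=0$ by induction on $j$. The path then lies in a single square of level $j$. For $j=1$ it has no arcs. For $j>1$, delete this square from the path if it occurs. This removes at most two arcs, each of area at most $\beta^2$. At most two paths remain. By the statement for $j-1$, each has area at most

$$(\beta/\theta)^2(\theta^2+16\theta+6)\le2\beta^2.$$

The total is at most $6\beta^2$. □

**Lemma 5.4** *Every simple cycle has negative length.*

*Proof* Let $Z$ be a square of highest level on the cycle. The index of this level cannot decrease along an arc, so it is constant on the cycle. All other squares of the cycle are therefore proper subsquares of $Z$. Let $W$ be one of highest level $j$ among them. Put $\beta=\theta^j$, and let $\rho\beta$ be the side of $Z$.

Suppose that the cycle leaves $Z$ at the source $p$ and returns at the target $q$. Group the terms $d-e+1$ of the arc lengths by squares. By (7), the square $Z$ contributes $1-A(p,q)$ and every other square contributes at most $0$. The length of the cycle is thus at most its area plus $1-A(p,q)$.

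Let the $j$-index increase by $(u_1,v_1)$ from $p$ to $W$ and by $(u_2,v_2)$ from $W$ to $q$. These four numbers are nonnegative. Put $u=u_1+u_2$ and $v=v_1+v_2$. The positions of sources and targets give $\rho/2\le u,v\le\rho-1$.

Each of the two parts of the cycle consists of one arc incident to $Z$ and a path as in Lemma 5.3. By that lemma and (8), part $i$ has area at most $\beta^2(u_iv_i+8(u_i+v_i)+7)$. Moreover, $A(p,q)\ge\beta^2(u-1)(v-1)$. The length of the cycle is therefore at most

$$\beta^2\bigl(9(u+v)+14-u_1v_2-u_2v_1\bigr)<\beta^2\bigl(18\rho-u_1v_2-u_2v_1\bigr).\tag{9}$$

Since $W$ is active, $u_1+v_1\ge L$ and $u_2+v_2\ge L$. For $\sigma=u_1/u+v_1/v$, this gives $\sigma\ge L/\rho$ and $2-\sigma\ge L/\rho$. One of $\sigma$ and $2-\sigma$ is at least $1$, so $\sigma(2-\sigma)\ge L/\rho$. Consequently,

$$u_1v_2+u_2v_1=uv\Bigl(\sigma-2\,\frac{u_1}{u}\,\frac{v_1}{v}\Bigr)\ge uv\,\frac{\sigma(2-\sigma)}2\ge\frac{\rho^2}{4}\cdot\frac{L}{2\rho}=18\rho .$$

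By (9), the length is negative. □

**Lemma 5.5** *The sets $S_Z,T_Z$ of the active squares satisfy (c), and there is an integer function $F$ with $F(0,0)=0$ that satisfies (d).*

*Proof* A square of level $j+r$ has $\theta^{2r}$ subsquares of level $j$. Its sources meet at most $\theta^r$ of them and its targets at most $2\theta^r$. It therefore makes at most $12L^2\theta^r$ of them inactive. The fraction of inactive squares at level $j$ is at most

$$\sum_{r\ge1}12L^2\theta^{-r}=\frac{12L^2}{\theta-1}<\frac12 .$$

The active squares of each level thus cover at least $nm/8$ cells. A square of side $4h$ contributes $h(h-1)\ge(4h)^2/32$ to the sum in (c). Summing over the $\tau$ levels proves (c).

Let $\Phi(Z)$ be the maximum length of a walk that ends in $Z$, the empty walk included. By Lemma 5.4 this is a finite nonnegative integer. Set $F(p)=nm+\Phi(Z)+d(p)$ if $p$ is a source of an active square $Z$, and $F(p)=0$ otherwise.

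Fix $q\in T_Z$ and let $E=nm+\Phi(Z)+e(q)$. There are three kinds of predecessors $p<q$.

- If $p\in S_Z$, then $F(p)+A(p,q)=E$ by (7). Every cell of $S_Z$ is a predecessor of $q$.
- If $p$ is a source of another active square $Z'$, then $(p,q)$ is an arc from $Z'$ to $Z$. Hence $\Phi(Z)\ge\Phi(Z')+d(p)+A(p,q)-e(q)+1$, which means $F(p)+A(p,q)\le E-1$.
- Otherwise $F(p)+A(p,q)\le nm<E$.

This proves (d). □

## 6 Conclusion

With affine gap costs and nonnegative opening cost, any number of obstacles with nonnegative multipliers can be handled within a logarithmic factor of the time of the classical alignment algorithm. For $O(n)$ obstacles the factor is constant. These are worst-case guarantees. We have not implemented the algorithm, and the bypass graphs in the experiments of Althaus and Canzar (2008) were far smaller than their worst-case bound, so we claim no speed-up on those instances.

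Two questions remain open. First, Theorem 5.2 uses all $2nm$ obstacles, and we do not know whether the factor $\log(2+K/n)$ is needed for intermediate $K$. Second, the lower bound concerns comparison algorithms that find all predecessors under arbitrary cell weights. It does not exclude a faster algorithm that uses other operations, exploits a fixed alphabet, or computes only one optimal alignment.
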